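# The cost of a diagonal metric in minimization over sparse symmetric sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Quasi-Newton penalty decomposition produces quadratic models with positive diagonal Hessians, to be minimized over the $s$-sparse points of a symmetric convex set. Each model reduces to a weighted sparse projection. With equal weights, one convex subproblem solves it. We ask how many convex subproblems are needed for a small relative error $\varepsilon$ when the weights differ by a factor of at most $\kappa\ge2$ and the set is accessible only through such subproblems. For nonnegative permutation-invariant sets, the worst-case number over all dimensions and sparsity levels is $\kappa^{\Theta(1/\sqrt\varepsilon)}$. For sets invariant under permutations and sign changes, it lies between $2^{\Omega(1/\sqrt\varepsilon)}$ and $\min\{\kappa,1/\varepsilon\}^{O(1/\sqrt\varepsilon)}$, so it stays bounded as $\kappa$ grows. The lower bounds allow randomization and arbitrary convex subproblems. The upper bounds are deterministic and keep the sparsity constraint exact. They count subproblems, not arithmetic operations.

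**Keywords** Sparse optimization · symmetric sets · diagonal quasi-Newton model · penalty decomposition · information complexity

**AMS Subject Classification:** 90C26; 90C60; 68Q17.

## 1 Introduction

Symmetry makes sparse projection easy. For the symmetric sets considered here, a best support for the Euclidean projection is found by sorting, and only one convex problem remains.

A **diagonal Hessian approximation** adds curvature information at little cost, but it gives the coordinates different weights. The feasible set is then symmetric while the metric is not, and the sorting argument fails. This paper measures how much work is needed to recover a global guarantee.

### 1.1 Problem Definition

Let $C_s:=\{y\in\mathbb R^n:\|y\|_0\le s\}$ with $1\le s<n$. Let $C\subseteq\mathbb R^n$ be closed, convex and invariant under coordinate permutations, with $C\cap C_s\ne\emptyset$. Following [2], $C$ is **nonnegative type-1** if $C\subseteq\mathbb R^n_+$, and **type-2** if it is invariant under sign changes of individual coordinates. We consider only these two classes.

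To minimize a smooth function $f$ over $C\cap C_s$, Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev [12] use the penalty model
$$
\Phi(x,y)=(x-z)^Tg+\tfrac12(x-z)^T\mathbf H(x-z)+\tfrac\rho2\|x-y\|^2,\qquad x\in\mathbb R^n,\ y\in C\cap C_s,
$$
where $g=\nabla f(z)$, $\rho>0$ and $\mathbf H=\operatorname{diag}(h)\succ0$. Put $a:=z-\mathbf H^{-1}g$ and $w_i:=\rho h_i/(\rho+h_i)$. Completing the square gives $\min_x\Phi(x,y)=\frac12F(y)-\frac12g^T\mathbf H^{-1}g$, where
$$
F(y):=\sum_{i=1}^nw_i(y_i-a_i)^2,\qquad F^*:=\min_{y\in C\cap C_s}F(y).\tag{WSP}
$$
Thus $F/2$ is the excess of the model over its unconstrained minimum. The **weight ratio** $\max_iw_i/\min_iw_i$ is at most the condition number of $\mathbf H$. For any fixed $\rho$, every $a$ and every positive $w$ arise in this way, up to a common scaling of $w$.

A method knows $n,s,w,a$ and the type of $C$, and learns about $C$ by queries. A **query** is a proper closed convex function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. The reply is the least-norm minimizer of $\varphi$ over $C\cap\operatorname{dom}\varphi$, or a report that no minimizer exists. Membership tests, linear optimization and projection in any quadratic metric, with or without a prescribed support, are all queries. A **support query** on $S$ minimizes $F$ over the points of $C$ supported in $S$.

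The method **succeeds** if it returns $y\in C\cap C_s$ with $F(y)\le(1+\varepsilon)F^*$. Let $Q_1(\kappa,\varepsilon)$ be the least $N$ such that some randomized method making at most $N$ queries succeeds with probability at least $1/2$ on every nonnegative type-1 instance with weight ratio at most $\kappa$, for all $n$ and $s$. Define $Q_2(\kappa,\varepsilon)$ in the same way for type-2 sets.

### 1.2 Related Work

We order earlier results by the strength of their guarantees.

**Stationarity-based methods** include penalty decomposition [11], support searches [2] and projected gradient methods [10]. The authors of [12] describe joint minimization of $\Phi$ as NP-hard and aim at block-coordinate minimizers. Their revised version obtains stationarity through a Euclidean projected-gradient safeguard. These guarantees do not bound the gap to the global minimum of the model. None of them is used below.

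**Global guarantees in modified settings** are available when the sparsity level is relaxed [6], or when a convex problem is assumed to have a sparse solution [7]. We use neither condition.

**Exact projection rules** are known for equal weights, on the simplex [9] and on general symmetric sets [2]. For unequal weights they give a factor $\kappa$ with one query. Rounding the weights to powers of $1+\varepsilon$ and enumerating the number of nonzeros in each class gives a factor $1+\varepsilon$ with $(s+1)^{O(\varepsilon^{-1}\log\kappa)}$ queries. We know of no better earlier bound for (WSP) on general symmetric sets.

Our **proof techniques** have several antecedents. The query model belongs to information complexity; see [1] for the mixed-integer case. Lemma 2 adapts the hiding sets of Kaibel and Weltge [8] to group orbits and convex queries. Guessing a coarse profile of a solution is familiar in optimization with symmetric norms [5]. The multiscale count in Lemma 4 is in the spirit of the entropy estimates of Birman and Solomjak [3]. The rate $\varepsilon^{-1/2}$ also governs the entropy of univariate convex functions [4].

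### 1.3 Main Contributions

**Theorem 1 (Query complexity of the diagonal model)** *There are absolute constants $\gamma_1,\gamma_2,\varepsilon_0>0$ such that, for all $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$:*

(i) $\ \kappa^{\gamma_1/\sqrt\varepsilon}\le Q_1(\kappa,\varepsilon)\le\kappa^{\gamma_2/\sqrt\varepsilon}$;

(ii) $\ 2^{\gamma_1/\sqrt\varepsilon}\le Q_2(\kappa,\varepsilon)\le\min\{\kappa,1/\varepsilon\}^{\gamma_2/\sqrt\varepsilon}$.

*The upper bounds are attained by deterministic methods that use two rounds of support queries.*

The theorem has three consequences in the query model.

- **A limit on support selection.** On nonnegative type-1 sets, the best relative error that can be guaranteed with $N\ge\kappa^{\gamma_2/\sqrt{\varepsilon_0}}$ queries is $\Theta\big((\log\kappa/\log N)^2\big)$. No support rule, restart or penalty schedule improves this rate. The lower bound also applies to the original sparse problem, since one may take $f=F$.
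- **A dimension-free global guarantee.** For fixed $\kappa$ and $\varepsilon$, a bounded number of supports suffices, however large $n$ and $s$ are.
- **A separation of the symmetry types.** Both types need one query in the Euclidean metric. For fixed $\varepsilon\le\varepsilon_0$, however, $Q_1$ grows as a power of $\kappa$ while $Q_2$ stays bounded.

Part (ii) is tight up to constants in the exponent when $\kappa$ is bounded. For unbounded $\kappa$, its two exponents differ by a factor $O(\log(1/\varepsilon))$.

### 1.4 Paper Organization

Section 2 collects elementary facts, and Section 3 proves both lower bounds. Section 4 proves the upper bound $\kappa^{O(1/\sqrt\varepsilon)}$ for both types. Section 5 removes $\kappa$ for type-2 sets, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $I_1(y)$ for the support of $y$ and $t^\pm:=\max\{\pm t,0\}$. For an index set $I$, let $F_I(y):=\sum_{i\in I}w_i(y_i-a_i)^2$. Constants in $O(\cdot)$ are absolute. Set
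$$
b_i:=w_ia_i,\qquad \ell_i(t):=w_it-2b_i .
$$
If $y_l=0$, exchanging the entries $y_i$ and $y_l$ changes $F$ by
$$
y_i\big(\ell_l(y_i)-\ell_i(y_i)\big).\tag{1}
$$

### 2.2 Symmetric Sets

Let $\Pi(y)$ be the convex hull of the permutations of $y$. Then $y\in C$ implies $\Pi(y)\subseteq C$. A **transfer** subtracts $t$ from $y_i$ and adds it to $y_l$, where $0\le t\le y_i-y_l$. The result lies in $\Pi(y)$.

A type-2 set is **solid**: if $y\in C$ and $|y'|\le|y|$ componentwise, then $y'\in C$. For such a set we may change signs so that $a\ge0$. Then $F(|y|)\le F(y)$, so replacing $C$ by the nonnegative type-1 set $C\cap\mathbb R^n_+$ changes neither $F^*$ nor the reply to a support query. Hence type-1 upper bounds based on support queries also hold for type-2 sets.

**Lemma 1 (Initial estimate)** *Let $C$ be nonnegative type-1 and let the weight ratio be at most $\kappa$. The support query on the indices of the $s$ largest $a_i$ returns a point of value $U\in[F^*,\kappa F^*]$.*

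*Proof* This is the exchange argument of [2]. Moving a positive entry $y_i$ to an empty coordinate $l$ with $a_l\ge a_i$ changes $\|y-a\|^2$ by $2y_i(a_i-a_l)\le0$. So a minimizer $y^*$ has a permutation $y$ on the queried support with $F(y)\le(\max_iw_i)\|y^*-a\|^2\le\kappa F^*$. □

## 3 Lower Bounds

We construct many sparse vectors of nearly equal value, such that sparse averages of different ones are noticeably worse. The feasible set will contain all the averages and just one of the vectors, up to symmetry.

### 3.1 Hiding One Orbit among Many

**Lemma 2 (Hidden orbits)** *Let $P_1,\dots,P_M$, $M\ge2$, be compact convex symmetric sets of the same type. Suppose that each contains an $s$-sparse point of value at most $\alpha$, and that $F>(1+\varepsilon)\alpha$ on $K_0\cap C_s$, where*
$$
K_0:=\operatorname{conv}\bigcup_{m\ne l}\tfrac12(P_m+P_l).
$$
*Then there are $M$ symmetric sets of this type such that any method succeeding on each of them with probability at least $1/2$ needs at least $M/2-1$ queries.*

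*Proof* **Step 1: The sets.** Consider points $\sum_l\lambda_lp_l$, where $p_l\in P_l$ and $\lambda$ is a probability vector. The probability vectors with all entries at most $1/2$ form a polytope whose vertices have two entries equal to $1/2$. Hence $K_0$ consists of the points that have a representation with all $\lambda_l\le1/2$.

Let $K_m$ consist of the points that have a representation with $\lambda_l\le1/2$ for all $l\ne m$. This set is compact, convex and symmetric, and it contains $K_0\cup P_m$.

**Step 2: A convex set $E$ disjoint from $K_0$ meets at most one $K_m$.** Suppose that $y\in E\cap K_m$ and $y'\in E\cap K_l$ with $l\ne m$. Their representations satisfy $\lambda_m>1/2$ and $\lambda'_l>1/2$, so $\lambda'_m<1/2$. By convexity of the sets $P_j$, the point $\theta y+(1-\theta)y'$ has a representation with weights $\theta\lambda+(1-\theta)\lambda'$. For some $\theta\in(0,1)$ the $m$th weight equals $1/2$. That point lies in $E\cap K_0$, a contradiction.

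**Step 3: Queries.** If the reply to $\varphi$ on $K_0$ is $\bar y$, put
$$
E:=\{y:\varphi(y)<\varphi(\bar y)\}\cup\{y:\varphi(y)\le\varphi(\bar y),\ \|y\|<\|\bar y\|\}.
$$
If there is no minimizer, put $E:=\operatorname{dom}\varphi$. In both cases $E$ is convex and disjoint from $K_0$. Any $K_m$ that misses $E$ gives the same reply as $K_0$, so at most one $K_m$ gives a different reply.

Fix the random choices of a method that makes at most $N$ queries, and run it with the replies of $K_0$. The run is the same on all but at most $N$ of the sets $K_m$. If its output is successful for some $K_m$, that output is $s$-sparse and has value at most $(1+\varepsilon)\alpha$. It therefore lies outside $K_0$, and by Step 2 it belongs to only one $K_m$.

The method thus succeeds on at most $N+1$ of the sets. Averaging over the random choices gives $M/2\le N+1$. □

### 3.2 The Hard Instances

**Theorem 2 (Lower bounds)** *The lower bounds of Theorem 1 hold with $\gamma_1=10^{-4}$ and a sufficiently small absolute constant $\varepsilon_0$.*

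*Proof* For type-1, set $\mu:=0$. For type-2 it suffices to treat $\kappa=2$, and we set $\mu:=2$.

**Step 1: The objective.** Put
$$
\delta:=100\sqrt\varepsilon,\qquad k:=\Big\lfloor\frac{\ln\kappa}{6\delta}\Big\rfloor,\qquad t_r:=e^{r\delta}\quad(0\le r<2k).
$$
For small $\varepsilon_0$ we have $\delta\le1/2$ and $k\ge1$. For $0\le j<k$, let $n_j:=\lceil t_{2j}\rceil$, and create $n_j$ coordinates of level $2j$ and $n_j$ coordinates of level $2j+1$. Set $s:=\sum_jn_j$, so that $n=2s$. For a coordinate $i$ of level $r$, define
$$
\tau_i:=t_r,\qquad w_i:=\tau_i^{-3},\qquad a_i:=\tfrac34\tau_i+\tfrac\mu2\tau_i^3 .
$$
Since $1\le\tau_i^3\le\kappa$, the weight ratio is at most $\kappa$. For both types $w_ia_i^2\le6/\tau_i$. Level $r$ has at most $2t_r$ coordinates, so $F(0)\le24k$.

Let $\psi(t):=1/(2t)+\mu t$ for $t>0$. Direct expansion gives
$$
w_i(t^2-2a_it)+\psi(t)=\frac{(t-\tau_i)^2(2t+\tau_i)}{2t\tau_i^3}.
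$$
With $\Psi(y):=\sum_{i\in I_1(y)}\psi(y_i)$, it follows that
$$
F(y)\ge F(0)-\Psi(y)\qquad(y\ge0),\tag{2}
$$
with equality if every nonzero $y_i$ equals $\tau_i$.

**Step 2: Vectors with poor midpoints.** For $\xi\in\{0,1\}^k$, let $v^\xi_i:=\tau_i$ on the levels $2j+\xi_j$, $0\le j<k$, and $v^\xi_i:=0$ elsewhere. Each $v^\xi$ has exactly $s$ nonzeros and gives equality in (2).

By Hoeffding's inequality, a Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. The greedy Gilbert–Varshamov construction therefore gives at least $e^{k/8}$ words at mutual distance at least $k/4$.

Distinct grid values $t,t'$ satisfy $|t-t'|\ge\frac\delta2\max\{t,t'\}$. Hence
$$
\frac{\psi(t)+\psi(t')}2-\psi\Big(\frac{t+t'}2\Big)=\frac{(t-t')^2}{4tt'(t+t')}\ge\frac{\delta^2}{32t}.
$$
Let $p,p'$ be permutations of $v^\xi,v^{\xi'}$ with a common support, where $\xi\ne\xi'$ are codewords. If $\xi_j\ne\xi'_j$, then $p$ has $n_j$ entries equal to $t_{2j+\xi_j}\le2n_j$, and $p'$ has no entry of this value. Each such $j$ contributes at least $\delta^2/64$ to the convexity gap, so
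$$
\Psi\Big(\frac{p+p'}2\Big)\le\frac{\Psi(p)+\Psi(p')}2-\Delta,\qquad\Delta:=\frac{k\delta^2}{256}.\tag{3}
$$

The values $F(v^\xi)$ lie in $[0,24k]$, which is covered by at most $2/\varepsilon$ intervals of length $\Delta/3$. Keep $M\ge\varepsilon e^{k/8}/2$ codewords whose values lie in one interval. Call their vectors $v^1,\dots,v^M$, and let $\alpha\le24k$ be the largest of their values. Then
$$
\Psi(v^m)\le F(0)-\alpha+\Delta/3\qquad(1\le m\le M).\tag{4}
$$

**Step 3: Type-1 sets.** Take $P_m:=\Pi(v^m)$. Any $y\in K_0$ is a convex combination of midpoints of permutations of two different vectors $v^m$. These permutations are nonnegative and have $s$ nonzeros. If $y$ is $s$-sparse, all those occurring with positive weight therefore have the same support. The function $\Psi$ is convex on the vectors with that support, so (2)–(4) give
$$
F(y)\ge\alpha+\tfrac23\Delta>\alpha+24k\varepsilon\ge(1+\varepsilon)\alpha.\tag{5}
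$$

**Step 4: Type-2 sets.** Let $P_m$ be the convex hull of the signed permutations of $v^m$. Let $y\in K_0$ be supported in $S$ with $|S|=s$, and write $y$ as a convex combination of midpoints of signed permutations.

Replace each signed permutation $p$ by an ordinary permutation $\tilde p$ of the same vector, supported on $S$, with $\tilde p_i=|p_i|$ for $i\in S\cap I_1(p)$. The resulting point $\tilde y$ satisfies (5) by Step 3. On $S$ we have $y_i\le\tilde y_i\le2^{1/3}<7/4\le a_i$, and both points vanish off $S$. Hence $F(y)\ge F(\tilde y)>(1+\varepsilon)\alpha$.

**Step 5: Conclusion.** In both cases, Lemma 2 shows that the number of queries is at least
$$
\frac\varepsilon4\exp\Big(\frac18\Big\lfloor\frac{\ln\kappa}{600\sqrt\varepsilon}\Big\rfloor\Big)-1 .
$$
Since $\ln\kappa\ge\ln2$, this exceeds $\kappa^{10^{-4}/\sqrt\varepsilon}$ for all $\varepsilon$ below an absolute constant. □

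*Remark 1 (On the size of the instances)* The dimension is $O(\kappa^{1/3}\ln\kappa/\sqrt\varepsilon)$. The sets are built for the proof, so the lower bounds make no assertion about a particular known set such as the simplex.

## 4 A Matching Upper Bound

We now construct a short list of supports that serves all symmetric sets at once.

Let $I$ be an index set and $0\le k\le|I|$. A family of $k$-element subsets of $I$ is a **$(k,B,\eta)$-cover** of $I$ if it has the following property. For every $y\in\mathbb R^I_+$ with $\|y\|_0\le k$ and $F_I(y)\le B$, some $y'\in\Pi(y)$ is supported in a member of the family and satisfies $F_I(y')\le F_I(y)+\eta$. This definition does not involve $C$.

### 4.1 Stable Pairs

A pair $(y,S)$ with $y\in\mathbb R_+^I$, $I_1(y)\subseteq S\subseteq I$ and $|S|=k$ is **stable** if

- (E1) $\ \ell_i(y_i)\le\ell_l(y_i)$ for all $i\in S$ and $l\in I\setminus S$;
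- (E2) $\ w_i(y_i-a_i)\le w_l(y_l-a_l)$ for all $i,l\in S$ with $y_i>y_l$.

**Lemma 3 (Stabilization)** *For every $k$-sparse $y^0\in\mathbb R^I_+$ there is a stable pair $(y,S)$ with $y\in\Pi(y^0)$ and $F_I(y)\le F_I(y^0)$.*

*Proof* Let $y$ minimize $F_I$ over the $k$-sparse points of $\Pi(y^0)$. Extend $I_1(y)$ to a $k$-element set $S$ by adding the empty coordinates with the largest $b_i$. If $y_i>0$, then (E1) follows from (1). If $y_i=0$, then (E1) reads $b_i\ge b_l$, which holds by the choice of $S$. If (E2) failed, a small transfer from $i$ to $l$ would decrease $F_I$. □

Let $(y,S)$ and $(y',S')$ be stable. Applying (E1) to both pairs shows that, for every $i\in S\setminus S'$ and every $l\in S'\setminus S$,
$$
0\le\ell_l(y_i)-\ell_i(y_i)\le(w_l-w_i)(y_i-y'_l).\tag{6}
$$
The loss in an exchange is thus controlled by a product of two differences. This product is the source of the square root in Theorem 1.

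### 4.2 Weights within a Factor of Two

**Lemma 4 (Cover of one block)** *Let $w_i\in[\omega,2\omega)$ for all $i\in I$. For $0\le k\le|I|$, $B>0$ and $0<\varepsilon\le1$, there is a $(k,B,\varepsilon B)$-cover of $I$ with at most $\exp(O(1/\sqrt\varepsilon))$ members.*

*Proof* Dividing $w$ and $B$ by $\omega$, assume that $w_i\in[1,2)$. By Lemma 3, it suffices to treat the set $\mathcal P$ of stable pairs with $F_I(y)\le B$. Let $D$ be the maximum of $|S\setminus S'|$ over members $(y,S),(y',S')$ of $\mathcal P$. If $\mathcal P$ is empty or $D=0$, one support suffices. Otherwise put $R:=\sqrt{B/D}$.

**Step 1: Entries that must move are small.** We claim that
$$
y_i\le10R\qquad\text{whenever }(y,S),(y',S')\in\mathcal P\text{ and }i\in S\setminus S'.\tag{7}
$$
The quantity $|S\setminus S'|$ is a metric on $k$-element sets, so some $(y'',S'')\in\mathcal P$ has $|S\setminus S''|\ge D/2$. Moreover,
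$$
\sum_{l\in S\setminus S''}\big((y_l-a_l)^2+a_l^2\big)\le F_I(y)+F_I(y'')\le2B .
$$
Hence some $l\in S$ has $(y_l-a_l)^2+a_l^2\le4R^2$. In particular, $|a_l|\le2R$, $|y_l-a_l|\le2R$ and $y_l\le3R$. Choose $l'\in S'$ in the same way for $(y',S')$.

Since $i\notin S'$, condition (E1) for $(y',S')$ gives
$$
2b_i\le2b_{l'}+(w_i-w_{l'})y'_{l'}\le11R .
$$
Now either $y_i\le y_l\le3R$, or (E2) gives $y_i\le w_iy_i\le b_i+4R\le10R$. This proves (7).

**Step 2: Signatures.** Let $q$ be the least integer with $4^q\ge4800/\varepsilon$. For $m\ge1$, define
$$
X_m:=\{1+j2^{-m}:0<j<2^m\},\qquad p_m:=2^{\,2q-m+|m-q|/2}.
$$
Fix a support $S^0$ occurring in $\mathcal P$. For any support $S$ occurring in $\mathcal P$, set
$$
N_S(x):=|\{i\in S\setminus S^0:w_i<x\}|,\qquad \bar N_S(x):=|\{i\in S^0\setminus S:w_i<x\}| .
$$
Both functions are nondecreasing with values in $[0,D]$. The **signature** of $S$ lists $\lfloor p_mN_S(x)/D\rfloor$ and $\lfloor p_m\bar N_S(x)/D\rfloor$ for all $m\ge1$ and $x\in X_m$. The entries with $m>3q$ are zero.

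For each $m$, each of the two lists is nondecreasing, so it has at most $\binom{2^m+\lfloor p_m\rfloor}{2^m}$ possible values. Put $r:=|m-q|$, $u:=\min\{2^m,p_m\}$ and $v:=\max\{2^m,p_m\}$. Then $u\le2^{q-r/2}$ and $v/u\le2^{5r/2}$. The logarithm of the binomial coefficient is at most
$$
u\ln\big(e(1+v/u)\big)\le2^{q-r/2}(2+2r).
$$
Summing over $m$ shows that there are at most $\exp(O(2^q))=\exp(O(1/\sqrt\varepsilon))$ signatures. Our family contains one support from $\mathcal P$ for each signature that occurs.

**Step 3: Equal signatures give a small loss.** Let $(y,S),(y',S')\in\mathcal P$ have the same signature. Then
$$
\Big|\,|\{i\in S\setminus S':w_i<x\}|-|\{i\in S'\setminus S:w_i<x\}|\,\Big|\le\frac{2D}{p_m}\qquad(x\in X_m).\tag{8}
$$
Sort $S\setminus S'$ and $S'\setminus S$ by weight and match them in order, writing $i\mapsto i'$. Moving each $y_i$ to coordinate $i'$ gives a permutation of $y$ supported in $S'$. By (1), (6) and (7), the value increases by at most
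$$
10R\sum_{i\in S\setminus S'}(w_{i'}-w_i)(y_i-y'_{i'}).\tag{9}
$$

Consider first the matched pairs with $w_i<w_{i'}$. The **depth** of such a pair is the least $m$ for which some $x\in X_m$ satisfies $w_i<x\le w_{i'}$. This $x$ is its **cut**. By minimality of $m$, both weights lie in $[x-2^{-m},x+2^{-m})$, and these intervals are disjoint for distinct cuts of depth $m$. Since the matching preserves order, (8) shows that at most $2D/p_m$ pairs of depth $m$ share a cut.

Attach to each pair the open interval $(y'_{i'},y_i)$. By (6) and (7), its length is $y_i-y'_{i'}\ge0$ and it lies in $[0,10R]$. Suppose that $(i,i')$ and $(l,l')$ both have depth $m$ and that the second pair has the larger cut. Then $w_{i'}<w_l$. Applying (6) to $l\in S\setminus S'$ and $i'\in S'\setminus S$ gives $y_l\le y'_{i'}$. The two attached intervals are therefore disjoint.

It follows that each point of $[0,10R]$ lies in at most $2D/p_m$ attached intervals of depth $m$. Their total length is at most $20RD/p_m$. Also $w_{i'}-w_i\le2^{1-m}$ at depth $m$. The pairs under consideration thus contribute to (9) at most
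$$
10R\sum_{m\ge1}2^{1-m}\,\frac{20RD}{p_m}=400\cdot4^{-q}B\sum_{m\ge1}2^{-|m-q|/2}\le2400\cdot4^{-q}B .
$$
The sum in (9) is unchanged when the two stable pairs exchange roles, so the same bound holds for the matched pairs with $w_i>w_{i'}$. Matched pairs of equal weight contribute zero. The total is at most $4800\cdot4^{-q}B\le\varepsilon B$. □

### 4.3 Distributing the Sparsity Budget

Let the weight ratio on $I$ be at most $\kappa\ge2$, and put $\omega:=\min_{i\in I}w_i$. Split $I$ into the blocks
$$
J_j:=\{i\in I:2^{j-1}\omega\le w_i<2^j\omega\},\qquad 1\le j\le L:=\lfloor\log_2\kappa\rfloor+1 .
$$
Enumerating the number of nonzeros in each block would make the bound depend on $k$. The next lemma avoids this by moving a few entries to lighter blocks.

**Lemma 5 (Rounded block counts)** *Let $0\le k\le|I|$, $B>0$ and $0<\varepsilon\le1$. There is a list of at most $(e(1+\varepsilon^{-2}))^L$ integer vectors $(k_j)$, with $0\le k_j\le|J_j|$ and $\sum_jk_j=k$, with the following property. Every $k$-sparse $y\in\mathbb R^I_+$ with $F_I(y)\le B$ has a permutation $\hat y$ such that $F_I(\hat y)\le F_I(y)+8\varepsilon B$ and, for some listed vector, $\hat y$ has at most $k_j$ nonzeros in each $J_j$.*

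*Proof* **Step 1: Labels.** Put $\sigma_i:=\sqrt{w_i}\,a_i$. Let $\sigma_{j,1}\le\sigma_{j,2}\le\cdots$ be these numbers on $J_j$, and let $G_j(d):=\sum_{r\le d}\sigma_{j,r}^2$. Choose $S\supseteq I_1(y)$ with $|S|=k$, and set $d_j:=|J_j\setminus S|$. Since $y\ge0$, a coordinate with $\sigma_i<0$ contributes at least $\sigma_i^2$ to $F_I(y)$. Therefore
$$
G_j(d_j)\le\sum_{i\in J_j}(\sigma_i^-)^2+\sum_{i\in J_j\setminus S}(\sigma_i^+)^2\le F_{J_j}(y).
$$
Let $\eta:=\varepsilon^2B/L$, and call $(\lfloor G_j(d_j)/\eta\rfloor)_j$ the **label** of $(d_j)$. Its entries sum to at most $L/\varepsilon^2$, so at most $(e(1+\varepsilon^{-2}))^L$ labels occur.

For each label, take the lexicographically smallest integer vector $(\hat d_j)$ with that label, with $0\le\hat d_j\le|J_j|$ and with sum $|I|-k$. Add $k_j:=|J_j|-\hat d_j$ to the list.

If $(d_j)$ and $(\hat d_j)$ have the same label, then
$$
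\sum_{j\le r}\hat d_j\le\sum_{j\le r}d_j\qquad(1\le r\le L).\tag{10}
$$
Otherwise there are $j\le r<j'$ with $\hat d_j>d_j$ and $\hat d_{j'}<d_{j'}$. Moving one unit from $\hat d_j$ to $\hat d_{j'}$ keeps the label, since each $G_j$ is nondecreasing. This contradicts lexicographic minimality.

**Step 2: Exchanges.** If $\hat d_j>d_j$, call the $\hat d_j-d_j$ indices of $S\cap J_j$ with smallest $\sigma_i$ *donors*. If $\hat d_j<d_j$, call the $d_j-\hat d_j$ indices of $J_j\setminus S$ with largest $\sigma_i$ *receivers*.

The $r$th smallest $\sigma_i$ on $S\cap J_j$ is at most $\sigma_{j,d_j+r}$. The $r$th smallest on $J_j\setminus S$ is at least $\sigma_{j,r}$. Consequently,
$$
\sum_{\text{donors}}(\sigma_i^+)^2+\sum_{\text{receivers}}(\sigma_l^-)^2\le\sum_j|G_j(\hat d_j)-G_j(d_j)|\le\varepsilon^2B .
$$
There are equally many donors and receivers. By (10), they can be matched so that each donor $i$ has a receiver $l$ in an earlier block, and hence $w_l<w_i$. By (1), moving $y_i$ to $l$ costs at most
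$$
2y_i(b_i-b_l)\le2\sqrt{w_i}\,y_i(\sigma_i^++\sigma_l^-)\le2\big(\sqrt{w_i}\,|y_i-a_i|+\sigma_i^+\big)(\sigma_i^++\sigma_l^-).
$$
By the Cauchy–Schwarz inequality, the total cost is at most $2\cdot2\sqrt B\cdot2\varepsilon\sqrt B=8\varepsilon B$. The new vector has at most $k_j$ nonzeros in $J_j$. □

**Proposition 1 (Dimension-free cover)** *Let the weight ratio on $I$ be at most $\kappa\ge2$. For $0\le k\le|I|$, $B>0$ and $0<\varepsilon\le1$, there is a $(k,B,\varepsilon B)$-cover of $I$ with at most $\kappa^{O(1/\sqrt\varepsilon)}$ members.*

*Proof* The vector $\hat y$ from Lemma 5 has $F_I(\hat y)\le9B$. Put $m_j:=1+\lfloor LF_{J_j}(\hat y)/(9B)\rfloor$ and $B_j:=9Bm_j/L$. Then $F_{J_j}(\hat y)\le B_j$ and $\sum_jm_j\le2L$, so $\sum_jB_j\le18B$. There are at most $4^L$ positive integer vectors $(m_j)$ with sum at most $2L$.

For each such $(m_j)$ and each listed $(k_j)$, take a $(k_j,B_j,\varepsilon B_j)$-cover of every $J_j$ from Lemma 4. Form all unions of one member per block. Applying the block covers to $\hat y$ gives a point of $\Pi(y)$ supported in one of these unions, with total loss at most $8\varepsilon B+18\varepsilon B$.

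The number of unions is $\exp(O(L/\sqrt\varepsilon))$, and $L\le2\log_2\kappa$. Replacing $\varepsilon$ by $\varepsilon/26$ completes the proof. □

### 4.4 The Two-Round Method

**Theorem 3 (Upper bound for both types)** *For $\kappa\ge2$ and $0<\varepsilon\le1$, a deterministic method succeeds on all instances of weight ratio at most $\kappa$, using $\kappa^{O(1/\sqrt\varepsilon)}$ support queries in two rounds.*

*Proof* By Section 2.2, we may assume that $C$ is nonnegative type-1. Obtain $U$ from Lemma 1, and stop if $U=0$. For each $B=2^{-r}U$ with integer $0\le r\le\log_2\kappa$, query all members of an $(s,B,\varepsilon B/2)$-cover from Proposition 1. Return the best reply.

One of these values of $B$ lies in $[F^*,2F^*]$. Apply its cover to a minimizer $y^*$. Since $\Pi(y^*)\subseteq C$, some reply has value at most $F^*+\varepsilon B/2\le(1+\varepsilon)F^*$. □

## 5 Sign Symmetry Removes the Weight Ratio

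A type-2 set allows entries to be decreased freely. We use this to confine the undecided coordinates to a range of weights that depends only on $\varepsilon$.

**Theorem 4 (Upper bound for type-2 sets)** *For $0<\varepsilon\le1/10$, a deterministic method succeeds on all type-2 instances with arbitrary positive weights, using $(1/\varepsilon)^{O(1/\sqrt\varepsilon)}$ support queries in two rounds.*

*Proof* Assume $a\ge0$ and put $c_i:=w_ia_i^2$. By solidity, there is a minimizer $y^*$ with $0\le y^*\le a$. On this box, decreasing $y_i$ by $t$ costs at most $2b_it$, and setting $y_i$ to zero costs at most $c_i$.

Let $S_0$ index the $s$ largest $c_i$, and let $\bar c:=\min_{i\in S_0}c_i$. The first query is on $S_0$; call the resulting value $B$. Every $s$-sparse point has value at least $\sum_{i\notin S_0}c_i$. Restricting $y^*$ to $S_0$ therefore shows that $F^*\le B\le2F^*$. If $B=0$ or $\bar c=0$, the first reply is optimal. Otherwise define
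$$
A:=\{i:c_i>\bar c/\varepsilon\},\qquad V:=\{i:\varepsilon\bar c\le c_i\le\bar c/\varepsilon\}.
$$

**Step 1: Removing extreme values of $c_i$.** Take $S\supseteq I_1(y^*)$ with $|S|=s$. Then $|S\setminus S_0|=|S_0\setminus S|\le B/\bar c$. Also $A\setminus S\subseteq S_0\setminus S$ and $|A\setminus S|\le\varepsilon B/\bar c$.

Replace $|A\setminus S|$ indices of $S\setminus S_0$ by the indices of $A\setminus S$. Then delete from $S$ all indices with $c_i<\varepsilon\bar c$; these also lie in $S\setminus S_0$. Setting all removed entries to zero costs at most $2\varepsilon B$.

Next, set to zero every entry smaller than $\varepsilon a_i$. This multiplies its term in $F$ by at most $(1-\varepsilon)^{-2}\le1+3\varepsilon$. We obtain $y\in C$ and a set $S$ with
$$
0\le y\le a,\quad I_1(y)\subseteq S,\quad A\subseteq S\subseteq A\cup V,\quad|S|\le s,\quad F(y)\le F^*+5\varepsilon B,
$$
such that every nonzero entry satisfies $y_i\ge\varepsilon a_i$.

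**Step 2: A threshold for $b_i$.** Let $\beta$ be the least number with
$$
\sum_{i\in V,\ b_i\le\beta}b_iy_i\ge\varepsilon B,
$$
and let $\beta:=\infty$ if there is none. Setting to zero all entries with $i\in V$ and $b_i<\beta$ would cost at most $2\varepsilon B$. Hence the function $\Gamma(t):=\sum_{i\in V,\,b_i<t}c_i$ satisfies $\Gamma(\beta)\le F(y)+2\varepsilon B\le2B$.

Put $q:=\lceil\Gamma(\beta)/(\varepsilon B)\rceil$. Let $\hat\beta$ be the largest $t\in[0,\infty]$ with $\Gamma(t)\le q\varepsilon B$, which exists because $\Gamma$ is left-continuous. Then $\hat\beta\ge\beta$ and $\Gamma(\hat\beta)-\Gamma(\beta)\le\varepsilon B$. Partition $V$ into
$$
Z:=\{b_i<\hat\beta\},\qquad W:=\{\hat\beta\le b_i\le2\hat\beta/\varepsilon^3\},\qquad T:=\{b_i>2\hat\beta/\varepsilon^3\}.
$$

**Step 3: Sorting suffices on $T$.** Let $G(d)$ be the sum of the $d$ smallest $c_i$ on $T$. For $d:=|T\setminus S|$ we have $G(d)\le F(y)\le2B$. Put $p:=\lceil G(d)/(\varepsilon B)\rceil$, and let $\hat d\le|T|$ be largest with $G(\hat d)\le p\varepsilon B$. Obtain $T'$ from $T$ by removing the $\hat d$ indices with smallest $c_i$, breaking ties by index. Since $\hat d\ge d$, we have $|T'|\le|T\cap S|$.

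Set the entries on $T\setminus T'$ to zero, and raise each entry $l\in T'\setminus S$ from $0$ to $a_l$. This increases $F_T$ by at most $G(\hat d)-G(d)\le\varepsilon B$.

To remain in $C$, we carry out the increases by transfers from the entries with $i\in V$ and $b_i\le\beta$. There is nothing to do if $T$ is empty, and otherwise $\beta$ is finite. The donating entries sum to at least $\varepsilon B/\beta$, and each nonzero one is at least $\varepsilon c_i/b_i\ge\varepsilon^2\bar c/\beta$. The receiving coordinates satisfy
$$
a_l=\frac{c_l}{b_l}\le\frac{\varepsilon^2\bar c}{2\beta},\qquad\sum_{l\in T'\setminus S}a_l\le\frac{\varepsilon^3}{2\beta}F(y)\le\frac{\varepsilon B}{2\beta}.
$$
The demand can therefore be met with no donor giving more than half of its value. Each donor stays at least as large as its receivers, so all transfers are valid. They cost the donors at most $2\beta\cdot\varepsilon B/(2\beta)=\varepsilon B$.

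**Step 4: Covering $W$.** Finally, set the entries on $Z$ to zero. By Step 2, this costs at most $2\varepsilon B+\Gamma(\hat\beta)-\Gamma(\beta)\le3\varepsilon B$. We now have a nonnegative point of $C$, of value at most $F^*+10\varepsilon B\le2B$, supported in $A\cup T'\cup(S\cap W)$. It has at most
$$
k:=\min\{|W|,\ s-|A|-|T'|\}
$$
nonzeros in $W$.

On $W$, the weights $w_i=b_i^2/c_i$ have ratio at most $4\varepsilon^{-8}$. Proposition 1 gives a $(k,2B,2\varepsilon B)$-cover of $W$ with $(1/\varepsilon)^{O(1/\sqrt\varepsilon)}$ members. For one member $S'$, the support query on $A\cup T'\cup S'$ returns a value at most $F^*+12\varepsilon B\le(1+24\varepsilon)F^*$.

Given $B$, the sets $W,T'$ and the number $k$ are determined by the two integers $p,q\in\{0,\dots,\lceil2/\varepsilon\rceil\}$. The second round makes these queries for every pair $(p,q)$ with $k\ge0$ and returns the best reply. Replacing $\varepsilon$ by $\varepsilon/24$ completes the proof. □

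Theorems 2, 3 and 4 together prove Theorem 1.

## 6 Conclusion

In the query model, a positive diagonal penalty model can be minimized to any fixed relative accuracy with a number of convex subproblems that is independent of dimension and sparsity. For $\kappa\ge2$ and small $\varepsilon$, the worst-case number on nonnegative type-1 sets is $\kappa^{\Theta(1/\sqrt\varepsilon)}$. Sign symmetry gives a bound independent of $\kappa$, but the exponential dependence on $1/\sqrt\varepsilon$ remains.

Two questions are left open. The first is whether the factor $\log(1/\varepsilon)$ in the exponent of Theorem 4 can be removed. The second is whether the covers can be listed efficiently: Lemma 4 selects one stable support per signature, and we have not bounded the arithmetic needed to find it.
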